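# Second Order Calibration with the Wrong Model: When Maximum Likelihood Cannot Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second order calibration bins items by a regression score, fits a prior in each bin by maximum marginal likelihood, and reports posterior means and variances. Its guarantees assume that the fitted model matches the data. We ask whether a model that fits badly can leave us worse off than ordinary calibration, which gives each bin a single estimate.

Some models can, by an unbounded amount. Many others cannot, whatever the truth is. With Poisson noise and a large bin, the fitted Gamma prior never loses to ordinary calibration in test set likelihood. With Poisson or normal noise, a model that is closed under a certain diffusion never loses to the corresponding linear shrinkage rule. With normal noise, a model closed under Brownian motion never understates its average squared error. The effect survives in finite samples: for any $n$ normal means in $[-R,R]$, with high probability, every local maximum of the $k$-component normal mixture likelihood has total squared error within $O(k\log^4(nR))$ of the best linear shrinkage rule in hindsight.

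## 1. Introduction

Suppose a regression system has assigned a score $t$ to each of many items, and we also see a noisy response $y$ that measures each item's parameter $\theta$. In sponsored search, $\theta$ is a click through rate and $y\sim\mathrm{Poisson}(N\theta)$ counts the clicks in $N$ impressions. Ordinary calibration bins the items by $t$ and estimates one value of $\theta$ per bin. Muralidharan and Najmi (2015), whom we call MN, proposed *second order calibration*: fit a whole prior in each bin, and update it with each item's own $y$.

MN bound the error of this procedure by the error in the fitted marginal distribution of $y$. But their own models do not quite fit. Their Gamma prior is too light in the right tail for their click data, and their normal mixture fails their diagnostic in simulation. Both still beat ordinary calibration.

Did they have to? Maximum likelihood picks a prior for the way it describes $y$, and a wrong model has no evident reason to estimate $\theta$ well. We show that for many models, the likelihood equations alone force a good outcome.

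### Point Estimates

Every linear shrinkage rule, including ordinary calibration, has a diffusion attached to it. Apply that diffusion to a fitted prior for a short time. If the prior's posterior mean is worse than the linear rule, the marginal likelihood goes *up*. So a maximizer over a model that is closed under the diffusion is at least as good as the linear rule. Finite normal mixtures are closed in this sense, and one extra parameter closes any model. The Gamma model is not closed under the diffusion for ordinary calibration, but it satisfies a separate exact identity with the same consequence.

### Accuracy Estimates

With normal noise, the same argument shows that the average reported posterior variance is at least the true mean squared error. For a normal mixture whose fitted components all have positive variance, the two are exactly equal, however poor the fit.

### Worries and Limitations

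We allow any distribution of $\theta$ and any dependence between $\theta$ and $N$, but the noise model must be right. Our benchmark is a linear rule, so a poor model can still fall far short of the true posterior mean. When $N$ varies, the theory dictates how items are weighted in the loss. We analyze the fit within a bin, before any smoothing across bins. We leave open whether mixtures of two or more unshifted Gamma distributions can lose to ordinary calibration.

Section 2 reviews related work, and Section 3 explains how to close a model. Section 4 states the guarantees. Section 5 shows two familiar models failing without closure. Appendix A has the proofs.

## 2. Related work

### 2.1. Calibration

Ordinary calibration by binning or isotonic regression (Zadrozny and Elkan, 2002) optimizes the same loss by which it is judged, so it needs no model for the distribution of $\theta$. Second order calibration optimizes one criterion and is judged by another. MN's theorem connects the two when the marginal fit is good. Our results need no assumption about the fit.

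### 2.2. Empirical Bayes

The standard risk bounds for maximum likelihood empirical Bayes use models rich enough to contain the truth (Jiang and Zhang, 2009). With unequal exposures, they assume that $\theta$ is independent of $N$ (Soloff et al., 2021).

Less is known for wrong models. The risk of a linear rule depends on only two moments (Bühlmann, 1967; Efron and Morris, 1973), which settles the case of a single normal prior with equal exposures. McCulloch and Neuhaus (2011) and Vu et al. (2026) study wrong random effect distributions through calculations and simulation. The closest general guarantee we know is due to Chen (2026). It puts an idealized rule with the wrong shape, the right two moments and a tail condition within a constant factor of linear shrinkage. For likelihood fits over closed models, we get the factor one with no condition on the fitted tails.

We borrow several ideas. Directional derivatives of mixture likelihoods are central in Lindsay (1983). Lyu (2009) relates likelihood to score error by applying heat flow to both the truth and the model, whereas we move only the model. Krzakala et al. (2012) connect likelihood-based parameter learning with the Nishimori identities of a correct model, an idea close to our Theorem 3. Our finite sample proofs use a negative quadratic offset, as in Liang et al. (2015). They also control a derivative by a function's size at logarithmic cost, in the spirit of Jiang and Zhang (2009).

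### 2.3. Why not minimize a risk estimate?

One response to misspecification is to replace the likelihood by an unbiased estimate of risk (Xie et al., 2012; Ghosh et al., 2025; Brick et al., 2026). This targets the best rule in the model, and Ghosh et al. show that maximum likelihood can miss that rule. Those guarantees are for a different fitting procedure. Ours cover the likelihood fits already in use, including local maxima, and in the normal case they also cover the reported variances.

## 3. The Proposed Method

We work in one bin and drop $t$ from the notation. Each item has a known exposure $N$. We consider two noise models, each with a variance function $V$ and a loss $D$:

| Noise | Response | $V(\theta)$ | $D(\theta,a)$ |
|---|---|---|---|
| Poisson | $y\sim\mathrm{Poisson}(N\theta)$ | $\theta$ | $\theta\log(\theta/a)-\theta+a$ |
| Normal | $y\sim\mathcal N(N\theta,N)$ | $1$ | $(\theta-a)^2/2$ |

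We write $\mathrm E$ for the true expectation. The pair $(N,\theta)$ can have any joint distribution with $\mathrm E\theta^2<\infty$ and $N$ bounded away from $0$ and $\infty$.

A working prior $G$ gives a marginal density $f_G(y)$, a posterior mean $\delta(y)$ and a posterior variance $v(y)$. All three also depend on $N$. In a large bin, the marginal log-likelihood per item is
$$L(G)=\mathrm E\log f_G(y).$$
We write $[c]$ for the point mass at $c$, and exclude the prior $[0]$ in the Poisson case.

The risk of an estimator $\delta$ is $\mathcal R(\delta)=\mathrm E[N D(\theta,\delta)]$. If test exposures are proportional to $N$, as in MN's random split, differences in $\mathcal R$ are proportional to differences in expected test set log-likelihood.

### 3.1. In a Nutshell

1. Choose a linear rule that we do not want to lose to.
2. Make sure the model is closed under that rule's diffusion.
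3. Maximize the marginal likelihood as usual.

### 3.2. Step 1: Choosing a baseline

A *baseline* $(m,\tau)$ is the rule
$$\ell(y)=\frac{m+\tau y}{1+\tau N},$$
where $\tau\ge0$, and $m>0$ in the Poisson case. It is the posterior mean for the conjugate prior with mean $m$ and variance $\tau V(m)$. Taking $\tau=0$ gives the constant $m$, which covers both ordinary calibration and the raw score.

### 3.3. Step 2: Closing the model

The baseline's diffusion is
$$d\theta_s=(m-\theta_s)\,ds+\sqrt{2\tau V(\theta_s)}\,dW_s. \tag{1}$$
Let $G_s$ be the distribution of $\theta_s$ when $\theta_0\sim G$. A model, meaning a set of priors, is *closed* if it contains every $G_s$ whenever it contains $G$. Adding $s$ as a parameter closes any model. Often nothing needs to be added.

- When $\tau=0$, the diffusion is the map $\theta\mapsto m+e^{-s}(\theta-m)$. Priors with $k$ free atoms are closed for every $m$. So are lognormals and $k$-component Gamma mixtures, once we give them a free nonnegative shift.
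- With normal noise, (1) is an Ornstein–Uhlenbeck process. Normal mixtures with $k$ free means and variances are closed for every baseline.
- With Poisson noise and $\tau>0$, (1) is a Cox–Ingersoll–Ross process, whose transitions are Poisson mixtures of Gamma distributions.
- The set of all priors is closed for every baseline. Even this model is wrong when $\theta$ depends on $N$.

### 3.4. Step 3: Fitting

Call $G$ *stable* for a diffusion if $L(G)$ is finite and $L(G_s)\le L(G)$ for all small $s>0$. A maximizer with finite likelihood over a closed model is stable. So is a local maximum over a closed parametric model whose parameters move continuously under the diffusion. In a finite sample we use the same definition, with the sample log-likelihood in place of $L$.

## 4. Theoretical Support

We start with the model MN used for their click data. We count point masses as limiting members of the Gamma model. If the maximizer is a point mass, the fit is just ordinary calibration. Otherwise, it is strictly better.

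**Theorem 1.** *Let the noise be Poisson, and suppose that $G=\mathrm{Gamma}(\alpha,\beta)$, with shape $\alpha$ and rate $\beta$, maximizes $L$ over the Gamma model. For every constant $m>0$,*
$$\mathcal R(m)-\mathcal R(\delta)=L(G)-L([m])+\mathrm E\sum_{j=1}^{y-1}j\left(\log\frac{\alpha+j}{\alpha+j-1}-\frac1{\alpha+j}\right).$$
*Every term in the sum is positive, so*
$$\mathcal R(m)-\mathcal R(\delta)>L(G)-L([m])\ge0.$$

Thus the gain in risk always exceeds the gain in marginal likelihood. In particular, a test set improvement over ordinary calibration does not show that the Gamma model is right.

The next theorem is the general guarantee. It uses a nonnegative measure of the disagreement between $\delta$ and $\ell$:
$$\Delta=\tfrac12(\ell-\delta)^2\quad\text{(normal)},\qquad \Delta=\theta\left(\frac\ell\delta-1-\log\frac\ell\delta\right)\quad\text{(Poisson)}.$$

**Theorem 2.** *Let the noise be Poisson or normal, let $G$ be stable for the baseline $(m,\tau)$, and put $\omega=N(1+\tau N)$. Then*
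$$\mathrm E[\omega D(\theta,\delta)]+\mathrm E[\omega\Delta]\le\mathrm E[\omega D(\theta,\ell)]. \tag{2}$$
*In particular, when $\tau=0$ we have $\mathcal R(\delta)\le\mathcal R(m)$.*

For example, take normal noise with $N=1$, and let $\ell$ be the best linear rule. Every local maximum over $k$-component normal mixtures then satisfies
$$\mathrm E(\theta-\delta)^2\le\frac{\mathrm{Var}(\theta)}{1+\mathrm{Var}(\theta)}-\mathrm E(\delta-\ell)^2.$$
The further the fit moves from linear shrinkage, the more it is guaranteed to gain.

We now turn to the accuracy estimates.

**Theorem 3.** *Let the noise be normal, and let $G$ be stable for Brownian motion, $G_s=G*\mathcal N(0,2s)$. Then*
$$\mathrm E[N^2(\theta-\delta)^2]\le\mathrm E[N^2v]\le\mathrm E[N^2(\theta-y/N)^2]-\mathrm E[N^2(\delta-y/N)^2].$$
*Both inequalities are equalities if $G=H_{s_0}$ for a prior $H$ and a local maximum $s_0>0$ of $s\mapsto L(H_s)$.*

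The equality condition holds at any local maximum over normal mixtures whose component variances are all positive.

No such result can hold item by item. Take $N=1$, and let $r$ be the true marginal density divided by $f_G$. By Tweedie's formulas, the true posterior mean and variance exceed $\delta$ and $v$ by $(\log r)'$ and $(\log r)''$. Hence
$$\mathrm E[(\theta-\delta)^2\mid y]-v(y)=r''(y)/r(y).$$
A positive concave function on the line is constant, so every wrong prior is overconfident at some $y$. The overconfidence that MN report in their normal simulation is measured by an average of item-level ratios, which Theorem 3 does not control.

Closure is more than a convenient sufficient condition. Let $S_G(y)$ be the derivative of $\log f_{G_s}(y)$ at $s=0$. If $S_G$ is not tangent to the model, (2) fails under arbitrarily mild misspecification.

**Proposition 1.** *Let $N=1$, and let $G$ have a density and finite variance. Let $u_1,\dots,u_d$ be the model's score functions at $G$, each with mean zero under $f_G$. Suppose $S_G$ is not a linear combination of them. Then there are true priors, with density ratio to $G$ uniformly as close to one as we like, for which $G$ solves the likelihood equations $\mathrm Eu_j=0$ and (2) fails.*

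Our last two theorems are for $n\ge3$ independent responses with fixed parameters. The prior is fitted to the same responses that it is then used to shrink. From here on, $c$ and $C$ denote positive absolute constants unless we say otherwise.

**Theorem 4.** *Let $y_i\sim\mathcal N(\theta_i,1)$ with $|\theta_i|\le R$, where $R\ge1$. Let $k\le n$ and $Q=k\log^4(nR)$. With probability at least $1-C/n$, every local maximum of the sample likelihood over $k$-component normal mixture priors satisfies*
$$\sum_i(\delta(y_i)-\theta_i)^2\le\min_{a\in\mathbb R,\ 0\le b\le1}\sum_i(a+by_i-\theta_i)^2+CQ,$$
*and, if $Q\le n$,*
$$\frac1n\sum_i(\delta(y_i)-\theta_i)^2\le\frac1n\sum_iv(y_i)+C(Q/n)^{1/4}.$$

The mixture parameters are unrestricted, zero variances are allowed, and $\delta$ is not regularized. The minimum is at most the realized loss of $y$, of ordinary calibration, and of the positive-part James–Stein estimator. We do not claim that the exponents are sharp.

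For counts we clip the estimates, since an estimate near zero can have arbitrarily large loss.

**Theorem 5.** *Let $y_i\sim\mathrm{Poisson}(N_i\theta_i)$ with $N_i\theta_i\le R$, where $R\ge1$ and the $N_i$ take $J$ distinct values. Fix $m$ with $1/n\le N_im\le R$ for all $i$, and put $Y=\lceil2R+2\log n\rceil$. Define $\tilde\delta_i$ by clipping $N_i\delta(y_i)$ to $[1/n,Y]$ and dividing by $N_i$. With probability at least $1-2/n$, every prior that is stable on the sample for the baseline $(m,0)$ satisfies*
$$\sum_iN_iD(\theta_i,\tilde\delta_i)\le\sum_iN_iD(\theta_i,m)+CJY^2\log^2(nY).$$

This bound holds for all closed models at once. It is most useful when expected counts are small, as they are for most query-ad pairs.

## 5. Results for Two Models That Are Not Closed

A spike at zero is a natural addition to a prior, especially for click data with many zero counts. But a fixed spike cannot follow the diffusion.

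### 5.1. Zero-inflated counts

The model $(1-w)[0]+w[b]$ contains every point mass, so ordinary calibration is one of the fits available to it.

**Proposition 2.** *Let the noise be Poisson with $N=1$, and let $\theta$ equal $3$ or $M$ with equal probability. For the maximizer of $L$ over this model, $\mathcal R(\delta)-\mathcal R(\mathrm E\theta)\to\infty$ as $M\to\infty$.*

Letting the spike's location vary closes the model for $\tau=0$. Theorem 2 then rules out this failure for every true prior.

### 5.2. Spike and slab priors

The model $(1-w)[0]+w\mathcal N(0,\sigma^2)$ contains every centered normal prior. It can nevertheless be arbitrarily worse than $y$ while reporting an arbitrarily small error.

**Proposition 3.** *Let the noise be normal with $N=1$, and let the true prior be $(1-\varepsilon)\mathcal N(0,a^2)+\varepsilon\mathcal N(0,B^2)$, with $a>0$ and $0<\varepsilon<1$ fixed. For any maximizers of $L$ over this model,*
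$$\liminf_{B\to\infty}\mathrm E(\theta-\delta)^2\ge(1-\varepsilon)a^2,\qquad\limsup_{B\to\infty}\mathrm Ev\le\varepsilon.$$

Letting the spike's variance vary closes the model under Brownian motion. Theorem 3 then gives $\mathrm E(\theta-\delta)^2\le\mathrm Ev\le1$ for every true prior.

## 6. Summary

Second order calibration does not need a good fit to improve on ordinary calibration. It is enough to use a single Gamma prior for counts, or any model that can be contracted toward the ordinary estimate. Closure under the diffusion (1) gives the same protection against a linear shrinkage rule. With normal noise, closure under Brownian motion also makes the reported variances trustworthy on average. These conditions concern the model alone, so they can be checked before seeing any data.

## Appendix A. Proofs

We use the identities of Stein (1981) and Hudson (1978). Conditionally on $(N,\theta)$,
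$$\mathrm E[(y-N\theta)g(y)]=N\,\mathrm Eg'(y)\quad\text{(normal)},\qquad \mathrm E[y\,g(y-1)]=N\theta\,\mathrm Eg(y)\quad\text{(Poisson)}.$$
The first holds for absolutely continuous $g$ with $\mathrm E|g'|<\infty$. The second holds for nonnegative or integrable $g$, with $y\,g(y-1)=0$ at $y=0$.

We also use three standard facts. Posterior means are nondecreasing in $y$. In the normal case, $\delta'=v$. In the Poisson case, $Nf_G(y-1)/f_G(y)=y/\delta(y-1)$.

### A.1. Proof of Theorem 1

Here $\delta(y)=(\alpha+y)/(\beta+N)$, and
$$\log\frac{f_G(y)}{f_{[m]}(y)}=\sum_{j=0}^{y-1}\log\frac{\delta(j)}m-\alpha\log(1+N/\beta)+Nm.$$
Its derivatives in $\alpha$ and $\beta$ are locally bounded by a multiple of $1+y$, so we may differentiate $L$ under the expectation. The likelihood equations are
$$\mathrm E[N\delta(y)]=\mathrm Ey,\qquad\mathrm E\log(1+N/\beta)=\mathrm E\sum_{j=0}^{y-1}\frac1{\alpha+j}.$$
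By Hudson's identity,
$$\mathcal R(m)-\mathcal R(\delta)=\mathrm E\left[y\log\frac{\delta(y-1)}m-N\delta(y)+Nm\right].$$
Subtract $L(G)-L([m])$ and substitute the likelihood equations. What remains is
$$\mathrm E\sum_{j=0}^{y-1}\left(\log\frac{\alpha+y-1}{\alpha+j}-\frac j{\alpha+j}\right).$$
Telescoping each logarithm gives
$$\sum_{j=0}^{y-1}\log\frac{\alpha+y-1}{\alpha+j}=\sum_{j=1}^{y-1}j\log\frac{\alpha+j}{\alpha+j-1},$$
which proves the identity. The terms are positive because $-\log(1-x)>x$ on $(0,1)$. The first likelihood equation forces $\mathrm Ey>0$, so $y\ge2$ has positive probability and the inequality is strict. ∎

### A.2. The Likelihood Along the Diffusion

**Lemma 1.** *For any prior, $\frac d{ds}\log f_{G_s}=S_{G_s}$, where, with $g=\ell-\delta$,*
$$\frac{S_G(y)}{1+\tau N}=\begin{cases}(y-N\delta(y))\,g(y)-Ng'(y)&\text{(normal)},\\[2pt] y\,g(y-1)/\delta(y-1)-Ng(y)&\text{(Poisson)}.\end{cases}$$

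*Proof.* Let $p_\theta(y)$ be the noise density and $\mathcal A=\tau V(\theta)\partial_\theta^2+(m-\theta)\partial_\theta$ the generator of (1). For fixed $y$, the functions $p_\theta$, $\sqrt V\,\partial_\theta p_\theta$ and $\mathcal Ap_\theta$ are bounded and continuous in $\theta$. Itô's formula therefore gives $\frac d{ds}f_{G_s}=\int\mathcal Ap_\theta\,dG_s$.

Direct differentiation gives, in the normal case,
$$\mathcal Ap_\theta(y)=\big[(1+\tau N)(y-N\theta)(\ell(y)-\theta)-\tau N\big]p_\theta(y),$$
and in the Poisson case,
$$\mathcal Ap_\theta(y)=(1+\tau N)\big[N\ell(y-1)p_\theta(y-1)+(N\theta-y-N\ell(y))p_\theta(y)\big].$$
Integrate against $G$ and divide by $f_G(y)$. In the normal case, the posterior mean of $(y-N\theta)(\ell-\theta)$ is $(y-N\delta)g+Nv$, and $g'=\tau/(1+\tau N)-v$. In the Poisson case, use the formula for $f_G(y-1)/f_G(y)$. ∎

### A.3. Proofs of Theorems 2 and 3 and Proposition 1

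*Proof of Theorem 2.* In the normal case, $(y-N\delta)g=Ng^2+(y-N\ell)g$ and $N\ell'\le1$, so
$$\frac{S_G}{1+\tau N}\ge\frac N2g^2+Nv-\frac{(y-N\ell)^2}{2N}-1.$$
In the Poisson case,
$$\frac{S_G}{1+\tau N}=\frac{y\,\ell(y-1)}{\delta(y-1)}+N\delta(y)-y-N\ell(y).$$
In both displays the negative terms are integrable and do not depend on the prior. They therefore give an integrable lower bound for $(\log f_{G_s}-\log f_G)/s$. By Fatou's lemma and stability, $\mathrm ES_G\le0$.

It follows that the positive terms in the displays are integrable too. We can thus apply Stein's or Hudson's identity to Lemma 1, and get
$$\mathrm ES_G=\mathrm E\left[\omega\,\frac{(\theta-\delta)(\ell-\delta)}{V(\delta)}\right]. \tag{3}$$
For both losses, expanding the definitions shows that
$$\frac{(\theta-\delta)(\ell-\delta)}{V(\delta)}=D(\theta,\delta)+\Delta-D(\theta,\ell). \tag{4}$$
So $\mathrm ES_G\le0$ is exactly (2). ∎

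*Proof of Theorem 3.* The generator is now $\partial_\theta^2$, and the calculation in Lemma 1 gives
$$S_G=(y-N\delta)^2+N^2v-N\ge-N.$$
Fatou's lemma gives $\mathrm ES_G\le0$. This is the second inequality, because $\mathrm EN=\mathrm E(y-N\theta)^2$.

Next, write $y-N\delta=(y-N\theta)+N(\theta-\delta)$, square, and apply Stein's identity to the cross term. This gives
$$\mathrm ES_G=\mathrm E[N^2(\theta-\delta)^2]-\mathrm E[N^2v],$$
which proves the first inequality.

For equality, note that $S_G+N$ is the posterior mean of $(y-N\theta)^2$. Jensen's inequality, applied to $\exp((y-N\theta)^2/2N)$, gives
$$0\le S_G+N\le-2N\log\big(\sqrt{2\pi N}\,f_G(y)\big).$$
For $s$ near $s_0$, the priors $H_s$ put mass at least $1/2$ on one fixed bounded interval. Hence $|S_{H_s}|$ is at most a fixed multiple of $1+y^2$. So $L(H_s)$ is differentiable at $s_0$, and its derivative $\mathrm ES_G$ is zero. ∎

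*Proof of Proposition 1.* If the truth is $G$ itself, then $G$ maximizes $L$ over all priors and is stable. The proof of Theorem 2 shows that $S_G$ is integrable under $f_G$. Its mean is zero by (3), since $\delta$ is then the true posterior mean.

Write $\bar u(\theta)=\mathrm E(u(y)\mid\theta)$. Suppose $\bar S_G$ were in the span of $1,\bar u_1,\dots,\bar u_d$ in $L^1(G)$. Taking means shows that the coefficient of $1$ is zero. Some function $S_G-\sum c_ju_j$ would then have conditional mean zero on a set of $\theta$ of positive Lebesgue measure. By analyticity and uniqueness of Laplace transforms, that function would vanish, contrary to assumption.

By the Hahn–Banach theorem, there is thus a bounded $q(\theta)$ that is orthogonal under $G$ to $1,\bar u_1,\dots,\bar u_d$ and has $\int q\bar S_G\,dG>0$. Take the true prior to be $(1+\varepsilon q)G$, with $\varepsilon>0$ small. Then $\mathrm Eu_j=0$ and $\mathrm ES_G>0$. The density ratio is bounded, so (3) still holds, and by (4), inequality (2) fails. ∎

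### A.4. An Exponential Bound for Posterior Means

The difficulty in Theorem 4 is that a wrong prior's posterior mean can be almost discontinuous, so the error in Stein's identity can have huge variance. We need only a one-sided bound. A steep rise in a posterior mean must also be a large one, and we can charge its cost to a negative quadratic term.

**Lemma 2.** *Let $T=2\sqrt{\log n}$ and $0<\eta\le1$. There is a $\lambda\ge c\eta^3/\log^3n$, depending only on $n$ and $\eta$, with the following property. Let $\delta$ be the normal posterior mean for any prior with $N=1$, let $\ell$ be affine with slope $b\in[0,1]$, and fix $\theta$. Put*
$$g(z)=(\ell-\delta)(\theta+z),\qquad X=2(g'(z)-zg(z))-\eta g(z)^2.$$
*If $z\sim\mathcal N(0,1)$, then $\mathrm E\big[e^{\lambda X}1\{|z|\le T\}\big]\le1+2/n$.*

*Proof.* Set
$$A=C_0T/\eta,\qquad h=1/A,\qquad p=\lceil\log n\rceil,\qquad\lambda=c_0\eta/(p^2A^2).$$
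We will take $C_0\ge16$ large and $c_0\le1$ small. The constants $C$ below depend on neither.

The function $u(z)=\delta(\theta+z)-\ell(\theta)$ is nondecreasing, and $g=bz-u$. So $g'\le1$, and
$$I=\{z:|z|\le T,\ |u(z)|\le A\},\qquad K=\{z:[z-h,z+h]\subset I\}$$
are closed intervals, possibly empty. On $I$ we have $|g|\le2A$. The set $I\setminus K$ has length at most $2h$.

Let $\phi$ be the standard normal density and $q=\mathrm P(z\notin I)$. Each point of $I\setminus K$, and each endpoint of $K$, is within $h\le1/T$ of an interval of length $1/T$ outside $I$. Over such distances $\phi$ changes by a bounded factor. Therefore
$$\phi\le CTq\quad\text{on } I\setminus K\text{ and at the endpoints of }K. \tag{5}$$

We bound the integral of $(e^{\lambda X}-1)\phi$ over three parts of $[-T,T]$.

*Outside $I$.* Here $|g|\ge A/2$, so $X\le2+2T|g|-\eta g^2\le-\eta A^2/8$. Since $\lambda\eta A^2\le1$, we get $e^{\lambda X}-1\le-\lambda\eta A^2/16$. This part has probability at least $q-n^{-2}$, and $\eta A^2=C_0AT$. It contributes at most
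$$-C_0\lambda ATq/16+n^{-2}.$$

*On $I\setminus K$.* Here $X\le2+T^2/\eta\le AT$, so $e^{\lambda X}-1\le2\lambda AT$. By (5), this part contributes at most $C\lambda ATq$.

*On $K$.* We first show that $g$ is analytic and bounded near $K$. Fix $z_0\in K$. Let $W$ be a draw from the working posterior at $y=\theta+z_0$, minus $\ell(\theta)$. The function $M(\zeta)=\mathrm Ee^{\zeta W}$ is entire, and $u(z_0+\zeta)=M'(\zeta)/M(\zeta)$.

Since $|u|\le A$ within $h$ of $z_0$, we have $M(\pm h)\le e$, and so $\mathrm Ee^{h|W|}\le2e$. Put $r=h/10$. For complex $|\zeta|\le r$,
$$|M(\zeta)-1|\le\frac{2e-1}{10}<\frac12,\qquad|M'(\zeta)|\le\mathrm E|W|e^{h|W|/10}\le2eA.$$
Thus $g$ extends analytically to the disc of radius $r$ about $z_0$, with $|g|\le12A$ there. By Cauchy's estimate, $|g'|\le CA^2$ and $|X|\le CA^2$ on $K$.

Let $P$ be the degree $p$ Taylor polynomial of $g$ at $z_0$. Cauchy's estimates give $|g-P|\le12A2^{-p}$ within $r/2$ of $z_0$, and $|g'-P'|\le CA^22^{-p}$ within $r/4$. Expanding in Legendre polynomials shows that any polynomial $F$ of degree at most $p$ satisfies
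$$\int_{-1}^1(1-x^2)F'^2\le p(p+1)\int_{-1}^1F^2.$$
Rescaling this inequality and applying it to $P$ yields
$$\int_{|z-z_0|\le r/4}g'^2\le Cp^2A^2\int_{|z-z_0|\le r/2}(g^2+A^24^{-p}).$$
We may insert the weight $\phi$, which changes by a bounded factor on these intervals. Sum over a maximal $r/4$-separated set of points $z_0\in K$, and use (5) on $I\setminus K$. Since $X^2\le C(g'^2+A^2g^2)$ on $K$, we obtain
$$\int_KX^2\phi\le Cp^2A^2\left(\int_Kg^2\phi+ATq+A^24^{-p}\right).$$
Also $(g'-zg)\phi=(g\phi)'$, so (5) gives
$$\int_KX\phi\le CATq-\eta\int_Kg^2\phi.$$

For small $c_0$ we have $|\lambda X|\le1$ on $K$, and hence $e^{\lambda X}-1\le\lambda X+\lambda^2X^2$. Because $\lambda p^2A^2=c_0\eta$, a small $c_0$ also makes the net coefficient of $\int_Kg^2\phi$ negative. Finally, $\lambda A^24^{-p}\le1/n$. So $K$ contributes at most $C\lambda ATq+1/n$.

The three parts total at most $(C-C_0/16)\lambda ATq+2/n$. Taking $C_0$ large finishes the proof. ∎

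### A.5. Proof of Theorem 4

Let $z_i=y_i-\theta_i$ and $Y=R+T$. We work on the event $\max|z_i|\le T$, which has probability at least $1-1/n$.

*Bounding the parameters.* Write the prior as $\sum_jw_j\mathcal N(\mu_j,\sigma_j^2)$. At a local maximum, if $w_j>0$ then $\mu_j$ is a weighted mean of the $y_i$. If also $\sigma_j>0$, then $1+\sigma_j^2$ is their weighted variance. Components of weight zero do not affect $\delta$. We may therefore assume $|\mu_j|\le Y$ and $\sigma_j^2\le Y^2$. Both the best linear rule and $\ell(y)=y$ have intercept $|a|\le2Y$.

*A uniform bound.* Let $X_i$ be the variable of Lemma 2 for item $i$. We claim that with probability at least $1-C/n$, for all such priors and linear rules,
$$\sum_iX_i\le CQ/\eta^3. \tag{6}$$

Let $r_j(y)$ be the posterior probability of component $j$, and let $\delta_j$ and $v_j$ be its posterior mean and variance. Then $\delta=\sum r_j\delta_j$ and $v=\sum r_j(v_j+\delta_j^2)-\delta^2$. On $[-Y,Y]$, each component's marginal density lies in $[e^{-3Y^2},1]$. So raising every weight to at least $\varepsilon e^{-3Y^2}/k$ changes $(r_j)$ by at most $2\varepsilon$ in $\ell^1$.

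Next, round $\log w_j$, $\mu_j$, $\sigma_j^2$, $a$ and $b$ to grids of spacing $\varepsilon$ within their ranges, and renormalize the weights. This changes each $\log r_j$, $\delta_j$ and $v_j$ by at most $CY^2\varepsilon$. Together, the two steps change each $X_i$ by at most $CY^C\varepsilon$.

With $\varepsilon=(nY)^{-C}$, we get a fixed set of at most $(nY)^{Ck}$ pairs $(\delta,\ell)$ that approximates every $\sum X_i$ to within $1$. For each pair, Lemma 2 and independence give
$$\mathrm P\Big(\sum_iX_i>x,\ \max_i|z_i|\le T\Big)\le e^{2-\lambda x}.$$
A union bound proves (6).

*Using stability.* A local maximum is stable for every baseline. By Lemma 1, with $g=\ell-\delta$,
$$\sum_i\big[(y_i-\delta(y_i))g(y_i)-g'(y_i)\big]\le0 \tag{7}$$
for every affine $\ell$ with slope in $[0,1)$. By continuity, it holds for slope $1$ as well. For each item,
$$(\theta-\delta)^2-(\theta-\ell)^2=2\big[(y-\delta)g-g'\big]+\big[2(g'-zg)-g^2\big].$$
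Summing, and using (7) and (6) with $\eta=1$, proves the first claim.

For the second, take $\ell(y)=y$, so that $g=y-\delta$ and $g'=1-v$. Now (7) gives $\sum g^2\le\sum g'\le n$. For each item,
$$(\theta-\delta)^2-v=(z^2-1)+X+(g^2-g')+\eta g^2.$$
The chi-square tail bound gives $\sum(z_i^2-1)\le C\sqrt{n\log n}$ with probability at least $1-1/n$. The total is thus at most $C\sqrt{n\log n}+CQ/\eta^3+\eta n$. Choose $\eta=(Q/n)^{1/4}$. ∎

### A.6. Proof of Theorem 5

Put $\nu_i=N_i\theta_i$, $b_i=N_im$, $d_i(y)=N_i\delta(y)$ and $\Lambda=\log(nY)$. A Chernoff bound gives $\mathrm P(y_i>Y)\le e^{(e-1)R-Y}\le n^{-2}$. We work on the event $\max y_i\le Y$. Stability and Lemma 1 give
$$\sum_i\left[\frac{y_ib_i}{d_i(y_i-1)}-y_i+d_i(y_i)-b_i\right]\le0. \tag{8}$$

Raising $d_i$ to at least $1/n$ increases each term by at most $1/n$. Lowering it to at most $Y$ increases no term. Indeed, if $d_i(y_i-1)>Y$, then since $y_ib_i\le Y^2$, the fraction grows by at most $d_i(y_i-1)-Y\le d_i(y_i)-Y$. So for the clipped $d_i$, the sum in (8) is at most $1$.

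Let $h_i=\log(d_i/b_i)$ for the clipped rule, so that $|h_i|\le\Lambda$. For $|h|\le\Lambda$ we have $e^{-h}-1\ge-h+h^2/(2+\Lambda)$. The excess loss therefore satisfies
$$\sum_i\big[d_i(y_i)-b_i-\nu_ih_i(y_i)\big]\le1+\sum_iX_i,$$
where
$$X_i=y_ih_i(y_i-1)-\nu_ih_i(y_i)-\frac{y_ih_i(y_i-1)^2}{2+\Lambda}.$$

Now let $h_i$ be any fixed function bounded by $\Lambda$ and equal to zero above $Y$. Then $|X_i|\le CY\Lambda$, and Hudson's identity gives
$$\mathrm EX_i=-\frac{\nu_i\mathrm Eh_i^2}{2+\Lambda},\qquad\mathrm EX_i^2\le CY\nu_i\mathrm Eh_i^2.$$
Hence $\mathrm Ee^{\lambda X_i}\le1+\lambda\mathrm EX_i+\lambda^2\mathrm EX_i^2\le1$ for $\lambda=c/(Y\Lambda)$.

Items with the same exposure share the same $h_i$, so the relevant values of all the $h_i$ form a list of $J(Y+1)$ numbers in $[-\Lambda,\Lambda]$. Rounding them toward zero to multiples of $1/(nY)$ changes $\sum X_i$ by at most $C$, and leaves at most $e^{CJY\Lambda}$ possibilities. Markov's inequality and a union bound give $\sum X_i\le CJY^2\Lambda^2$ for all of them, with probability at least $1-1/n$. ∎

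### A.7. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $\mu=\mathrm E\theta$, $p_j=\mathrm P(y=j)$ and $q=f_G(0)$. Up to a constant,
$$L=p_0\log q+(1-p_0)\log(1-q)+\mu\log b-(1-p_0)\log(e^b-1).$$
This is maximized at $q=p_0$ and $b/(1-e^{-b})=\mu/(1-p_0)$. For large $M$ we have $p_0\ge e^{-b}$, so this point is in the model.

The fitted rule has $\delta(0)=\mu e^{-b}/p_0$ and $\delta(y)=b$ for $y\ge1$, so $\mathrm E\delta=\mu$. By Hudson's identity,
$$\mathcal R(\mu)-\mathcal R(\delta)=(\mu-p_1)\log(b/\mu)-p_1(b+\log p_0).$$
As $M\to\infty$, we have $p_0\to p=e^{-3}/2$, $p_1\to3p$ and $b/\mu\to1/(1-p)$. Divided by $\mu$, the difference tends to
$$-\log(1-p)-\frac{3p}{1-p}\le-\frac{2p}{1-p}<0.\qquad∎$$

*Proof of Proposition 3.* Constants here may depend on $a$ and $\varepsilon$. Put $\rho^2=1+\sigma^2$, $\kappa=w/\rho$ and
$$F(y)=\sqrt{2\pi}\,f_G(y)=(1-w)e^{-y^2/2}+\kappa e^{-y^2/(2\rho^2)}.$$
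Comparing with $w=1/2$ and $\sigma=B$ shows that a maximizer has $\mathrm E\log F\ge-\varepsilon\log B-C$. For large $B$, this has three consequences.

1. Since $F\le e^{-y^2/(2\rho^2)}$ and $\mathrm Ey^2\ge\varepsilon B^2$, we get $\kappa\le1/\rho\le C\sqrt{\log B}/B$.
2. Since $F\le1-w+\kappa$, we get $1-w+\kappa\ge cB^{-\varepsilon}$. Hence $\kappa/(1-w)\to0$.
3. We have $F\le1$ everywhere, and $F\le\kappa+B^{-2}$ on the event $y^2\ge4\log B$, whose probability tends to $\varepsilon$. Hence $\kappa\ge B^{-2}$.

Let $r(y)$ be the posterior probability of the slab. By the second fact, $r(y)\to0$ for each $y$. By the first and third, $1-r(y)\le B^2e^{-y^2/4}$. Also,
$$|\delta|\le r|y|,\qquad v\le r+r(1-r)y^2.$$
On the narrow true component, dominated convergence gives $\mathrm E(\theta-\delta)^2\to a^2$ and $\mathrm Ev\to0$. On the wide component, $y$ has density at most $1/B$, so
$$\mathrm Ev\le1+\frac1B\int y^2\min(1,B^2e^{-y^2/4})\,dy\to1.$$
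Weighting the components by $1-\varepsilon$ and $\varepsilon$ finishes the proof. ∎

## References

Brick, X., Han, Y., Martínez León, U. and Shen, Y. (2026). Poisson empirical Bayes via Stein's unbiased risk estimation. arXiv:2612.48985.

Bühlmann, H. (1967). Experience rating and credibility. *ASTIN Bulletin* 4.

Chen, J. (2026). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *Journal of the American Statistical Association* 68.

Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Annals of Statistics* 6.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37.

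Krzakala, F., Mézard, M., Sausset, F., Sun, Y. and Zdeborová, L. (2012). Probabilistic reconstruction in compressed sensing: algorithms, phase diagrams, and threshold achieving matrices. *Journal of Statistical Mechanics*.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics* 11.

Lyu, S. (2009). Interpretation and generalization of score matching. *UAI*. arXiv:1205.2629.

McCulloch, C. E. and Neuhaus, J. M. (2011). Misspecifying the shape of a random effects distribution: why getting it wrong may not matter. *Statistical Science* 26.

Muralidharan, O. and Najmi, A. (2015). Second order calibration: a simple way to get approximate posteriors. arXiv:1510.08437.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2021). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466.

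Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Vu, Q., Hui, F. K. C., Muller, S. and Welsh, A. H. (2026). Random effects misspecification and its consequences for prediction in generalized linear mixed models. *Computational Statistics and Data Analysis*.

Xie, X., Kou, S. C. and Brown, L. D. (2012). SURE estimates for a heteroscedastic hierarchical model. *Journal of the American Statistical Association* 107.

Zadrozny, B. and Elkan, C. (2002). Transforming classifier scores into accurate multiclass probability estimates. *KDD*.
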